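# Penalty Training of Wide Linear Implicit Subgraph Networks: Global Convergence and an Exponential Advantage over Noisy Implicit Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph neural networks are usually trained by differentiating through their equilibrium. Zhong et al. (2025) obtained much better subgraph classifiers by only penalizing the equilibrium condition, but their stationarity guarantee does not distinguish the two approaches. We prove that the two can be exponentially far apart. Our networks are linear in the hidden state, with one constrained weight matrix per edge type, linear input and output maps, and a smooth convex loss.

At polynomial width, alternating projected gradient descent on the penalty objective, with small Gaussian noise on the embeddings, comes within $\epsilon$ of the global optimum with high probability. This holds on every graph and from arbitrary initial weights, in a number of steps polynomial in the size, scale and conditioning of the problem and in $1/\epsilon$. A deterministic variant needs only width equal to the number of vertices. Both tolerate inverse-polynomial gradient errors.

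In contrast, on a chain task of length $D$ with two edge types, every algorithm that queries the equilibrium loss, gradient and Hessian at contractive weights, with errors of size $2^{-\Theta(D)}$, needs exponentially many queries or exponential width. Finally, adding a ReLU to the layer makes global optimization NP-hard, even at unbounded width.

## 1. Introduction

Many prediction tasks attach labels to subgraphs of one large network (Alsentzer et al., 2020). The evidence for a label may lie many hops away from the subgraph. Implicit graph neural networks address this by taking as embeddings the fixed point of a message-passing layer (Gu et al., 2020). An unbounded receptive field, however, does not mean that training will discover a distant dependency.

Zhong et al. (2025) introduced the Implicit Subgraph Neural Network (`ISNN`) and trained it in a different way. They keep the embeddings as free variables and penalize the residual of the fixed-point equation. This change alone has a large effect in their experiments. With the same linear backbone, the F1 score on HPO-METAB rises from 0.252 to 0.522. Performance also deteriorates as the penalty becomes stricter.

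Their theory treats the penalty as an approximation of the exact problem and concerns stationary points. Implicit differentiation also reaches stationary points, and on a long-range task nearly every point can be almost stationary. Two questions therefore remain. Does penalty training find good weights? Can it do so when differentiating through the equilibrium cannot?

**Present work.** We answer both questions affirmatively for wide networks that, like `ISNN`, are linear in the hidden state. Once the weights are optimized out, the penalty objective is a convex function of the Gram matrix of the free embeddings. Gradient descent can exploit this convexity as long as the embeddings stay linearly independent, and a little noise keeps them so. The exact loss, on the other hand, can hide its minimizers in an exponentially flat landscape.

We prove three results.

- **Global convergence (Theorem 3.5).** A modification of the `ISNN` algorithm reaches, in polynomially many steps, a loss within $\epsilon$ of the best feasible network of any width. It needs no realizability, no assumption on the data distribution and no condition on the initial weights.
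- **Exponential separation (Theorem 4.1 and Corollary 4.2).** On a chain task with two edge types, penalty training succeeds in polynomially many steps. At polynomial width, every method based on slightly inexact values, gradients and Hessians of the equilibrium loss needs exponentially many queries, whatever its initialization.
- **A limit to the theory (Proposition 4.4).** With a ReLU in the layer, computing the optimal loss to inverse-polynomial accuracy is NP-hard.

## 2. Related Work

**Subgraph Neural Networks:** `SubGNN` (Alsentzer et al., 2020) and `GLASS` (Wang & Zhang, 2022) have finite depth. `ISNN` runs the linear implicit layer of Liu et al. (2021) on a hybrid graph of nodes and supernodes. We study how such a model is trained, and we allow any hybrid graph.

**Graph Implicit Models:** Liu et al. (2022) bound the effective range of contractive layers. Kawaguchi (2021) proves global convergence for linear equilibrium models, and Gao et al. (2022) do so for over-parameterized ReLU models in the kernel regime. Both treat inputs separately, so no signal has to cross a graph. Borisevich (2026) obtains polynomial training bounds conditional on certificates and an efficient backend. Our guarantee concerns the constrained optimum, including when its loss is positive.

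**Bilevel Optimization and Lifted Training:** General nonconvex bilevel theory concerns stationarity (Shen & Chen, 2023; Chen et al., 2026). Freeing the hidden states is an established idea (Carreira-Perpiñán & Wang, 2014; El Ghaoui et al., 2021), and van Leeuwen & Herrmann (2013) proposed it as a remedy for local minima. Akiyama (2025) proves convergence of a lifted method to zero loss for certain feedforward networks.

The closest work is that of Innocenti et al. (2024). They show that the predictive coding energy of a deep linear network makes several degenerate saddles strict, and they conjecture this for all saddles. We do not know of an earlier exponential separation between penalty training and all noisy gradient methods for the exact loss. The separation of Wies et al. (2023) relies on intermediate labels, which we do not use.

**Vanishing Gradients:** The phenomenon is classical (Bengio et al., 1994), and its graph counterpart is over-squashing (Alon & Yahav, 2021). Shamir (2019) proves exponential convergence times for deep scalar linear networks under standard initializations. Our lower bound follows the indistinguishability approach of Shalev-Shwartz et al. (2017).

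**Hidden Convexity:** We borrow several tools. Gram-matrix reformulations appear in Burer & Monteiro (2003), Barnum et al. (2003) and Jacot et al. (2022). Convexity by concatenating networks appears in Haeffele & Vidal (2017). The log-determinant is the usual barrier of semidefinite programming, and the drift that noise induces on a Gram matrix is that of the Wishart process (Bru, 1991).

## 3. Methodology

### 3.1. Preliminaries

**Notation:** We write $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j$ for the $j$-th largest singular value. The graph has $N$ vertices, supernodes included, and $R$ edge types. The entry $(A_r)_{vu}$ is the weight of the type-$r$ edge from $u$ to $v$. The features are $X\in\mathbb R^{N\times d}$, and a fixed matrix $P\in\mathbb R^{m\times N}$ pools the $m$ labeled subgraphs.

**Linear Implicit Models:** A network of width $p$ has parameters $\theta=(W_1,\dots,W_R,U,V)$, with $W_r\in\mathbb R^{p\times p}$, $U\in\mathbb R^{d\times p}$ and $V\in\mathbb R^{p\times c}$. Its layer is

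$$f_\theta(Z)=\sum_{r=1}^R A_rZW_r+XU,\qquad Z\in\mathbb R^{N\times p},\tag{1}$$

and its predictions are $PZV$. The feasible set $\Theta_p$ is defined by $\|U\|_2\le1$, $\|V\|_2\le1$ and $(W_1,\dots,W_R)\in\mathcal W_p$.

**Assumption 3.1.** The sets $\mathcal W_p$, $p\ge1$, are nonempty and compact, and satisfy the following.

1. If $W\in\mathcal W_p$ and $W'\in\mathcal W_q$, then $(W_r\oplus W'_r)_r\in\mathcal W_{p+q}$.
2. If $W\in\mathcal W_q$ and $Q\in\mathbb R^{p\times q}$ has $\|Q\|_2\le1$, then $(QW_rQ^\top)_r\in\mathcal W_p$.
3. There is $\kappa$ such that $\|W_r\|_2\le1$ and $\|Z-\sum_rA_rZW_r\|\ge\|Z\|/\kappa$ for all $p$, all $W\in\mathcal W_p$ and all $Z$.

Conditions 1 and 2 describe a matrix convex set containing zero (Effros & Winkler, 1997). They imply that each $\Theta_p$ is convex. Condition 3 gives a unique fixed point $Z^*(\theta)$. For $\alpha<1$, the assumption holds with $\kappa=1/(1-\alpha)$ in each of these cases:

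- *Spectral normalization:* all weights with $\|W_r\|_2\le1$, when $\sum_r\|A_r\|_2\le\alpha$.
- *Contractive weights:* all weights with $\|W_r\|_2\le1$ for which (1) is an $\alpha$-contraction in $\|\cdot\|$.
- *The `ISNN` propagation:* $R=1$, $A_1=\alpha A$ with $\|A\|_2\le1$, and $0\preceq W_1\preceq I$. Here we read the normalization in their $h(W)$ as spectral and take $h(W)$ itself as the parameter.

**Two Objectives:** Let $\ell:\mathbb R^{m\times c}\to[0,\infty)$ be a convex loss. Implicit differentiation works with the *equilibrium loss*

$$\mathcal L(\theta)=\ell(PZ^*(\theta)V).\tag{2}$$

Zhong et al. (2025) work with the *penalty objective*

$$F_\gamma(Z,\theta)=\ell(PZV)+\frac\gamma2\|Z-f_\theta(Z)\|^2.\tag{3}$$

Let $\mathrm{OPT}$ and $F_\gamma^*$ be their infima over all widths and feasible weights. Taking $Z=Z^*(\theta)$ shows that $F_\gamma^*\le\mathrm{OPT}$.

### 3.2. Convexity in the Gram Matrix

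Neither objective is convex in general. However, (3) is convex in $\theta$ for fixed $Z$, and its minimum over $\theta$ has further structure.

**Proposition 3.2.** *Under Assumption 3.1, there is a convex function $\Psi$ on the positive semidefinite $N\times N$ matrices such that, for every $p$ and every $Z\in\mathbb R^{N\times p}$,*

$$\min_{\theta\in\Theta_p}F_\gamma(Z,\theta)=\Psi(ZZ^\top).$$

*Proof.* Suppose that $ZZ^\top=Z'Z'^\top$, where the widths may differ. Thin singular value decompositions with a common left factor give a matrix $Q$ with $\|Q\|_2\le1$, $ZQ=Z'$ and $Z'Q^\top=Z$. Given feasible weights $\theta'$ for $Z'$, set

$$W_r=QW_r'Q^\top,\qquad U=U'Q^\top,\qquad V=QV'.$$

These weights are feasible. Moreover, $PZV=PZ'V'$ and $Z-f_\theta(Z)=(Z'-f_{\theta'}(Z'))Q^\top$. Hence $F_\gamma(Z,\theta)\le F_\gamma(Z',\theta')$. By symmetry, the minimum depends only on the Gram matrix.

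For convexity, take two pairs $(Z',\theta')$ and $(Z'',\theta'')$ with optimal weights, and numbers $a,b$ with $a^2+b^2=1$. Set

$$Z=[aZ',\,bZ''],\quad W_r=W_r'\oplus W_r'',\quad U=[aU',\,bU''],\quad V=\begin{bmatrix}aV'\\ bV''\end{bmatrix}.$$

These weights are feasible. The Gram matrix, the predictions and the squared residual are each the convex combination of the original ones with coefficients $a^2$ and $b^2$. Convexity of $\ell$ finishes the proof. □

### 3.3. Formulation and Optimization

The `ISNN` algorithm takes projected gradient steps on (3), with a correction that vanishes when its inner fixed-point loop is exact. Some change is needed for a guarantee from arbitrary initial weights, since $(Z,\theta)=(0,0)$ is always stationary.

Algorithm 1 starts from independent embeddings, spends its inner loop on the weights, and adds a small term that spreads the embeddings.

---

**Algorithm 1** Penalty Training with Spreading

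1. **Input:** width $p\ge N$, any $\theta^0\in\Theta_p$, and parameters $\gamma,\eta,\tau,T,K$.
2. Set $Z^0=[I_N,\,0]$.
3. **for** $i=0,\dots,T-1$ **do**
4. &emsp;Starting from $\theta^i$, repeat $\theta\leftarrow\mathrm{Proj}_{\Theta_p}(\theta-\eta\nabla_\theta F_\gamma(Z^i,\theta))$ for $K$ steps. Call the result $\theta^{i+1}$.
5. &emsp;Set $Z^{i+1}=Z^i-\eta\nabla_ZF_\gamma(Z^i,\theta^{i+1})+S^i$.
6. **Return** the pair $(\hat Z,\hat\theta)$ with the smallest value of $F_\gamma$ among the pairs $(Z^i,\theta^{i+1})$.

---

We consider two choices of $S^i$:

- *Noise:* $S^i=\sqrt{2\eta\tau/p}\;\Xi^i$, where $\Xi^i$ has independent standard Gaussian entries and is drawn after the gradient is computed.
- *Volume:* $S^i=\eta\tau\,(Z^iZ^{i\top})^{-1}Z^i$, an ascent step on $\frac\tau2\log\det(ZZ^\top)$.

The first choice leaves the objective (3) unchanged. At large width, the two choices have almost the same effect on the Gram matrix.

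### 3.4. Convergence Analysis

**Assumption 3.3.** The gradient of $\ell$ is $B$-Lipschitz, where $B\ge2$ also bounds $N$, $R$, $\kappa$, $\ell(0)$, $\|X\|$, $\|P\|_2$ and every $\|A_r\|_2$.

This covers cross-entropy and squared loss. We first relate the two objectives.

**Remark 3.4.** For all $Z$ and feasible $\theta$, we have $\mathcal L(\theta)\le(1+B^5/\gamma)F_\gamma(Z,\theta)$.

*Proof.* A nonnegative $B$-smooth function satisfies $\|\nabla\ell\|^2\le2B\ell$. Therefore $\sqrt{\ell(Y+E)}\le\sqrt{\ell(Y)}+\sqrt{B/2}\,\|E\|$. Assumption 3.1 gives $\|Z^*(\theta)-Z\|\le B\|Z-f_\theta(Z)\|$, so

$$\sqrt{\mathcal L(\theta)}\le\sqrt{\ell(PZV)}+\sqrt{B^5/\gamma}\cdot\sqrt{\gamma/2}\,\|Z-f_\theta(Z)\|.$$

Now apply the Cauchy–Schwarz inequality. □

We call a quantity *polynomial* if it is bounded by a universal polynomial in $B$, $\gamma$, $1/\gamma$ and $1/\epsilon$.

**Theorem 3.5.** *Suppose that Assumptions 3.1 and 3.3 hold, and let $\gamma>0$ and $\epsilon\in(0,1)$. There is a polynomial width $p_0$ with the following property. Run Algorithm 1 in one of two ways:*

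*(a) with noise, at width $p\ge p_0$;*

*(b) with the volume term and $K=1$, at width $p\ge N$.*

*One can choose $\eta,\tau,T,K$ and a tolerance $\nu>0$, depending only on $B,\gamma,\epsilon,p$, so that $1/\eta$, $1/\tau$, $T$, $K$ and $1/\nu$ are polynomial in $B,\gamma,1/\gamma,1/\epsilon,p$, and for every $\theta^0\in\Theta_p$,*

$$F_\gamma(\hat Z,\hat\theta)\le F_\gamma^*+2\epsilon,\qquad \mathcal L(\hat\theta)\le\Big(1+\frac{B^5}{\gamma}\Big)(\mathrm{OPT}+2\epsilon).\tag{4}$$

*This holds with probability at least $1-\epsilon$ in case (a), and always in case (b). It remains true if every value and gradient of $F_\gamma$ is computed with an arbitrary error of norm at most $\nu$.*

The proof is in Appendix A. It shows that the smallest singular value of $Z$ stays above an inverse polynomial until a near-optimal point is reached. In that region, Proposition 3.2 forces every point that is far from optimal to admit progress in either $Z$ or $\theta$.

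**Remark 3.6.** The choice $\gamma=2B^6/\epsilon$ gives $\mathcal L(\hat\theta)\le\mathrm{OPT}+3\epsilon$. When $\mathrm{OPT}=0$, any fixed $\gamma>0$ suffices for arbitrarily small loss. These bounds concern the exact equilibrium of the trained network, so $\hat Z$ can be discarded. We count gradient evaluations and projections as steps.

### 3.5. Chain Graph Construction

We now define a typed version of the Chains task of Gu et al. (2020). Let $D\ge40$ be divisible by 4, and let $w\in\{1,2\}^D$. Take a directed path $v_0\to\cdots\to v_D$ whose $t$-th edge has type $w_t$. Each $v_t$ with $t\ge1$ also receives an edge of the other type from its own leaf. All edges have weight one.

The graph consists of two copies of this component, so $N=4D+2$. The two copies of $v_0$ have scalar features $+1$ and $-1$, and all other features are zero. The labeled subgraphs are the two copies of $\{v_D\}$, with targets $y=(\frac12,-\frac12)^\top$ and loss $\ell(Y)=\frac12\|Y-y\|^2$. Thus

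$$\mathcal L_w(\theta)=\big(g_w(\theta)-\tfrac12\big)^2,\qquad g_w(\theta)=UW_{w_1}\cdots W_{w_D}V.\tag{5}$$

Put $\alpha=1-1/(2D)$, and allow all propagation weights that make the layer an $\alpha$-contraction. Every vertex has at most one outgoing edge, and every $v_t$ with $t\ge1$ has one incoming edge of each type. The condition is therefore exactly

$$W_1^\top W_1+W_2^\top W_2\preceq\alpha^2I.\tag{6}$$

It does not depend on $w$, and projecting onto it amounts to clipping singular values. Both assumptions hold with $B=4D+2$.

The optimal loss is zero. At width $D+1$, with basis $e_0,\dots,e_D$, take

$$U=e_0^\top,\qquad W_r=\alpha\sum_{t:\,w_t=r}e_{t-1}e_t^\top,\qquad V=\frac{e_D}{2\alpha^D}.$$

These weights are feasible because $\alpha^D\ge\frac12$, and they give $g_w=\frac12$.

## 4. Lower Bounds

### 4.1. Implicit Differentiation

An *equilibrium method* is any randomized algorithm that adaptively queries an oracle for $\mathcal L_w$ at $T$ points of $\Theta_p$, and then outputs $\hat\theta\in\Theta_p$. It has no other access to $w$. This covers projected versions of momentum, adaptive and Newton-type methods, with arbitrary restarts and data-independent initializations.

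**Theorem 4.1.** *Let $w$ be uniform in $\{1,2\}^D$, and fix any width $p$. Consider either of these oracles:*

*(a) a fixed oracle that reports the value, gradient and Hessian of $\mathcal L_w$ with errors at most $18D^2\,2^{-D/8}$, in absolute value, Euclidean norm and operator norm respectively;*

*(b) the oracle that reports the value and gradient with independent Gaussian noise of standard deviation $2^{-D/16}$ in each coordinate.*

*For a suitable choice of the errors in (a), and for the oracle in (b), every equilibrium method satisfies*

$$\Pr\big[\mathcal L_w(\hat\theta)<\tfrac15\big]\le4(p+D)(T+1)\,2^{-D/8}.$$

*Moreover, consider projected gradient descent with exact gradients, from any feasible initialization independent of $w$. With probability at least $1-4p\,2^{-D/8}$, its loss stays at least $\frac15$ while its step sizes sum to at most $2^{D/8}/(12D^2)$.*

The proof is in Appendix B. For comparison, the zero predictor has loss $\frac14$. Algorithm 1 also sees the data only through inexact values and gradients, so Theorems 3.5 and 4.1 give the following.

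**Corollary 4.2.** *For every $w$, version (b) of Algorithm 1 with $\gamma=1$ and width $4D+2$ reaches $\mathcal L_w\le\epsilon$ in $\mathrm{poly}(D,1/\epsilon)$ steps, and it tolerates errors of size $1/\mathrm{poly}(D,1/\epsilon)$. Version (a) does the same at polynomial width, with probability at least $1-\epsilon$. At polynomial width and under the oracles of Theorem 4.1, an equilibrium method needs $2^{\Omega(D)}$ queries to get below loss $\frac15$ with constant probability for uniform $w$.*

The source of the difference can be seen by minimizing (3) over $Z$, which is a least-squares problem in the residual:

$$\min_ZF_\gamma(Z,\theta)=\frac{(g_w(\theta)-\frac12)^2}{1+\gamma^{-1}\sum_v\|W_{\pi(v)}V\|^2}.$$

Here $v$ ranges over one component, and $W_{\pi(v)}$ is the product of the weights along the path from $v$ to $v_D$. The numerator responds only to a signal that crosses the whole chain. The denominator rewards every partial route to the label. This reward disappears as $\gamma\to\infty$.

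**Remark 4.3.** The obstruction can also be stated for relative errors. Add an isolated labeled vertex with feature 1 and target 2. The probability bound of Theorem 4.1 then holds for reaching excess loss below $\frac15$, under an oracle that reports values and gradients with normwise relative error $O(D\,2^{-3D/16})$. See Appendix B.

### 4.2. Nonlinear Layers

Linearity in the hidden state cannot simply be dropped from Theorem 3.5.

**Proposition 4.4.** *Replace the layer (1) by $\mathrm{ReLU}(f_\theta(Z))$. Computing $\mathrm{OPT}$ to additive error $\epsilon$, with $1/\epsilon$ given in unary, is NP-hard under Turing reductions. This holds already for graphs without edges, $P=I$ and squared loss.*

The proof, in Appendix C, is a reduction from testing complete positivity.

## 5. Conclusion

For wide linear implicit networks, penalizing the fixed-point equation changes what gradient methods can achieve. With a small spreading term, penalty training approaches the global optimum in polynomially many steps on every well-conditioned instance. Methods confined to inexact derivatives of the equilibrium loss can need exponentially many.

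The results have limits. They concern training loss, and our polynomials have large degrees. They cover a modification of the `ISNN` algorithm, with linear maps in place of its trainable encoder and classifier. The lower bound uses two edge types, and it does not apply to methods that inspect the graph or the hidden states directly. Whether the unmodified algorithm converges globally from a random start remains open.

## References

Akiyama, S. Block coordinate descent for neural networks provably finds global minima. *NeurIPS*, 2025.

Alon, U. and Yahav, E. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

Alsentzer, E., Finlayson, S., Li, M., and Zitnik, M. Subgraph neural networks. *NeurIPS*, 2020.

Barnum, H., Saks, M., and Szegedy, M. Quantum query complexity and semi-definite programming. *CCC*, 2003.

Bengio, Y., Simard, P., and Frasconi, P. Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*, 1994.

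Borisevich, A. Certified inference and training for deep equilibrium networks: A continuation framework with polynomial complexity guarantees. arXiv:2609.16485, 2026.

Bru, M.-F. Wishart processes. *Journal of Theoretical Probability*, 1991.

Burer, S. and Monteiro, R. D. C. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 2003.

Carreira-Perpiñán, M. and Wang, W. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

Chen, L., Ji, K., and Zhang, J. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2026.

Dickinson, P. J. C. and Gijben, L. On the computational complexity of membership problems for the completely positive cone and its dual. *Computational Optimization and Applications*, 2014.

Effros, E. G. and Winkler, S. Matrix convexity: Operator analogues of the bipolar and Hahn–Banach theorems. *Journal of Functional Analysis*, 1997.

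El Ghaoui, L., Gu, F., Travacca, B., Askari, A., and Tsai, A. Implicit deep learning. *SIAM Journal on Mathematics of Data Science*, 2021.

Gao, T., Liu, H., Liu, J., Rajan, H., and Gao, H. A global convergence theory for deep ReLU implicit networks via over-parameterization. *ICLR*, 2022.

Gharibian, S. Strong NP-hardness of the quantum separability problem. *Quantum Information and Computation*, 2010. arXiv:0810.4507.

Gu, F., Chang, H., Zhu, W., Sojoudi, S., and El Ghaoui, L. Implicit graph neural networks. *NeurIPS*, 2020.

Haeffele, B. D. and Vidal, R. Global optimality in neural network training. *CVPR*, 2017.

Innocenti, F., Achour, E. M., Singh, R., and Buckley, C. L. Only strict saddles in the energy landscape of predictive coding networks? *NeurIPS*, 2024.

Jacot, A., Golikov, E., Hongler, C., and Gabriel, F. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. *NeurIPS*, 2022.

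Kawaguchi, K. On the theory of implicit deep learning: Global convergence with implicit layers. *ICLR*, 2021.

Liu, J., Kawaguchi, K., Hooi, B., Wang, Y., and Xiao, X. EIGNN: Efficient infinite-depth graph neural networks. *NeurIPS*, 2021.

Liu, J., Hooi, B., Kawaguchi, K., and Xiao, X. MGNNI: Multiscale graph neural networks with implicit layers. *NeurIPS*, 2022.

Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.

Shalev-Shwartz, S., Shamir, O., and Shammah, S. Failures of gradient-based deep learning. *ICML*, 2017.

Shamir, O. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.

Shen, H. and Chen, T. On penalty-based bilevel gradient descent method. *ICML*, 2023.

van Leeuwen, T. and Herrmann, F. J. Mitigating local minima in full-waveform inversion by expanding the search space. *Geophysical Journal International*, 2013.

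Wang, X. and Zhang, M. GLASS: GNN with labeling tricks for subgraph representation learning. *ICLR*, 2022.

Wies, N., Levine, Y., and Shashua, A. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.

Zhong, Y., Zhu, L., Vu, H., and Adhikari, B. Implicit subgraph neural network. *ICML*, 2025.

## A. Proof of Theorem 3.5

Set $\tau=\epsilon/(2B)$. For $Z$ of full row rank, define

$$H(Z,\theta)=F_\gamma(Z,\theta)-\frac\tau2\log\det(ZZ^\top),\qquad \mathrm{gap}(Z,\theta)=F_\gamma(Z,\theta)-\Psi(ZZ^\top)\ge0.$$

Then $\nabla_ZH=\nabla_ZF_\gamma-\tau(ZZ^\top)^{-1}Z$.

**Boundedness.** Let $H_0\ge B$ be a polynomial upper bound for $F_\gamma(Z^0,\cdot)=H(Z^0,\cdot)$ on $\Theta_p$. Put

$$\rho=\max\{2B^2,\ 16B^2/\gamma,\ H_0\}.$$

We have $\|Z-f_\theta(Z)\|\ge\|Z\|/B-B$. Hence $\|Z\|>\rho$ implies $F_\gamma\ge\gamma\|Z\|^2/(8B^2)\ge2\|Z\|$. Also, $\frac\tau2\log\det(ZZ^\top)\le\tau\sum_j\sigma_j(Z)\le\|Z\|$. Therefore

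$$\|Z\|>\rho\ \Rightarrow\ \min\{F_\gamma,H\}>H_0,\qquad\quad \|Z\|\le\rho\ \Rightarrow\ H\ge-\rho.\tag{7}$$

Since $F_\gamma(0,0)\le B$, the function $F_\gamma$ attains its minimum at width $N$ at some $Z_*$ with $\|Z_*\|\le\rho$. Every Gram matrix occurs at width $N$. So $\Sigma_*=Z_*Z_*^\top$ satisfies $\Psi(\Sigma_*)=F_\gamma^*$.

**Smoothness.** Let $\Gamma\ge1$ bound $F_\gamma$, $\|\nabla F_\gamma\|$ and the Lipschitz constant of $\nabla F_\gamma$ on $\{\|Z\|\le2\rho\}\times\Theta_p$. Both $H_0$ and $\Gamma$ can be chosen polynomial and independent of $p$. Indeed, the predictions and the residual are sums of linear and bilinear terms, the weights have spectral norm at most one, and $\|MM'\|\le\|M\|\,\|M'\|_2$. Put

$$\sigma=\frac{\tau}{2\Gamma},\qquad L=\Gamma+\frac{8\tau}{\sigma^2},\qquad \mathcal Z=\{Z:\ \|Z\|\le\rho,\ \sigma_N(Z)\ge\sigma\}.$$

Note that $Z^0\in\mathcal Z$. With $\Sigma=ZZ^\top$, the second derivative of $-\frac\tau2\log\det(ZZ^\top)$ in direction $E$ is

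$$\frac\tau2\big\|\Sigma^{-1/2}(EZ^\top+ZE^\top)\Sigma^{-1/2}\big\|^2-\tau\|\Sigma^{-1/2}E\|^2\le\frac{2\tau\|E\|^2}{\sigma_N(Z)^2}.$$

Thus, for $Z\in\mathcal Z$ and $\|Z'-Z\|\le\sigma/2$,

$$H(Z',\theta)\le H(Z,\theta)+\langle\nabla_ZH(Z,\theta),Z'-Z\rangle+\frac L2\|Z'-Z\|^2.\tag{8}$$

**Parameters.** Define, in this order,

$$C=\frac{\rho^3}{\sigma^2},\quad t=\min\Big\{\frac{\sigma}{2C},\frac{\epsilon}{2LC^2}\Big\},\quad \zeta=\frac{\epsilon t}8,\quad \eta=\frac{\zeta\sigma^2}{104\rho L^2},\quad \delta=\frac{\eta\zeta^2}8.$$

These numbers and their inverses are polynomial and independent of $p$. The diameter of $\Theta_p$ is at most $\Delta=2\sqrt{(B+2)p}$. Finally, set

$$s=\frac{\eta\delta}{2\Delta^2},\qquad \nu=\frac{s\delta}{4\Delta}.$$

**Lemma A.1.** *(Lifting) Let $\sigma_N(Z)\ge\sigma$, and let $M$ be symmetric with $\|M\|_2\le\sigma^2$. There is $Z'$ of the same width with $Z'Z'^\top=ZZ^\top+M$ and $\|Z'-Z\|\le\|Z\|\,\|M\|_2/\sigma^2$.*

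*Proof.* Let $\Sigma=ZZ^\top$ and $S=\Sigma^{-1/2}M\Sigma^{-1/2}$, so that $\|S\|_2\le\|M\|_2/\sigma^2\le1$. Take

$$Z'=\Sigma^{1/2}(I+S)^{1/2}\Sigma^{-1/2}Z.$$

The matrix $\Sigma^{-1/2}Z$ has orthonormal rows, which gives the required Gram matrix. The distance bound follows from $\|\Sigma^{1/2}\|=\|Z\|$ and $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$. □

**Lemma A.2.** *(No traps) If $Z\in\mathcal Z$, $\theta\in\Theta_p$ and $F_\gamma(Z,\theta)>F_\gamma^*+\epsilon$, then $\mathrm{gap}(Z,\theta)>\zeta$ or $\|\nabla_ZH(Z,\theta)\|>\zeta$.*

*Proof.* Suppose that both quantities are at most $\zeta$. Write $F=F_\gamma(Z,\theta)$ and $\Sigma=ZZ^\top$. We move away from the optimum, to $\Sigma'=\Sigma+t(\Sigma-\Sigma_*)$.

Since $\|\Sigma'-\Sigma\|_2\le t\rho^2\le\sigma^2$, Lemma A.1 gives $Z'$ with Gram matrix $\Sigma'$ and $\|Z'-Z\|\le tC\le\sigma/2$. We have $\Sigma=(\Sigma'+t\Sigma_*)/(1+t)$, so convexity of $\Psi$ gives

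$$F_\gamma(Z',\theta)\ge\Psi(\Sigma')\ge(1+t)\Psi(\Sigma)-tF_\gamma^*\ge F+t(F-F_\gamma^*)-2\zeta.$$

On the other hand, $\Sigma'\preceq(1+t)\Sigma$, so $\log\det\Sigma'-\log\det\Sigma\le tN$. By (8),

$$F_\gamma(Z',\theta)\le F+\frac{\tau tN}2+tC\zeta+\frac L2t^2C^2.$$

Together these yield

$$F-F_\gamma^*\le\frac{\tau N}2+C\zeta+\frac{LtC^2}2+\frac{2\zeta}t.$$

Each of the four terms is at most $\epsilon/4$, which is a contradiction. □

**Lemma A.3.** *(Weight step) Let $Z\in\mathcal Z$, and let $\theta^+$ result from one projected gradient step at $\theta\in\Theta_p$ with gradient error at most $\nu$. Then*

$$\mathrm{gap}(Z,\theta^+)-\frac\delta2\le(1-s)\Big(\mathrm{gap}(Z,\theta)-\frac\delta2\Big).$$

*Proof.* The function $h=F_\gamma(Z,\cdot)$ is convex and $\Gamma$-smooth on $\Theta_p$, and $\eta\le1/\Gamma$. Let $e$ be the error. The point $\theta^+$ minimizes $\langle\nabla h(\theta)+e,y-\theta\rangle+\|y-\theta\|^2/(2\eta)$ over $y\in\Theta_p$. Smoothness, this minimality and convexity give, for every $y\in\Theta_p$,

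$$h(\theta^+)\le h(y)+\frac{\|y-\theta\|^2}{2\eta}+\nu\Delta.$$

Take $y=(1-s)\theta+s\bar\theta$, where $\bar\theta$ minimizes $h$. The claim follows from $s^2\Delta^2/(2\eta)+\nu\Delta=s\delta/2$. □

**Lemma A.4.** *(Embedding step) Let $Z\in\mathcal Z$, $\theta\in\Theta_p$, $\|E\|\le1$ and $Z'=Z-\eta(\nabla_ZH(Z,\theta)+E)$. Then $\|Z'-Z\|\le\sigma/2$, $\sigma_N(Z')\ge\sigma$, and*

$$H(Z',\theta)\le H(Z,\theta)-\frac\eta2\|\nabla_ZH(Z,\theta)\|^2+\frac\eta2\|E\|^2.$$

*Proof.* Since $\tau/\sigma=2\Gamma$, the step has norm at most $\eta(\Gamma+2\Gamma\sqrt N+1)\le4\eta L\rho\le\sigma/2$. The bound on $H$ then follows from (8) and $\eta\le1/L$.

The matrix $Z+\eta\tau(ZZ^\top)^{-1}Z$ has singular values $\sigma_j+\eta\tau/\sigma_j$, where $\sigma_j=\sigma_j(Z)$. The map $x\mapsto x+\eta\tau/x$ increases on $[\sigma,\infty)$, because $\eta\tau\le\sigma^2$. These singular values are therefore at least $\sigma+2\eta\Gamma$. The rest of the step has norm at most $\eta(\Gamma+1)\le2\eta\Gamma$, so $\sigma_N(Z')\ge\sigma$. □

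*Proof of Theorem 3.5.* Call round $i$ *bad* if $F_\gamma(Z^i,\theta^{i+1})>F_\gamma^*+\epsilon$. It suffices to show that some round is not bad. Inexact values then cost at most $2\nu\le\epsilon$ in the final selection, and Remark 3.4 gives the second inequality in (4).

**Case (b).** Let $T=\lfloor8\rho/(s\zeta)\rfloor+1$, and suppose that all rounds are bad. We show by induction that

$$Z^i\in\mathcal Z,\qquad H(Z^i,\theta^i)\le H_0-is\zeta/4.$$

The embedding update has the form in Lemma A.4 with $\|E\|\le\nu$. By Lemma A.2 there are two possibilities.

- Suppose that $\mathrm{gap}(Z^i,\theta^{i+1})>\zeta$. Lemma A.3 gives $\mathrm{gap}(Z^i,\theta^i)-\delta/2>\zeta/2$, so the weight step lowers $H$ by at least $s\zeta/2$. The embedding step raises it by at most $\eta\nu^2/2\le s\zeta/4$.
- Suppose that $\|\nabla_ZH(Z^i,\theta^{i+1})\|>\zeta$. The weight step raises $H$ by at most $s\delta/2\le\delta$. Since $\nu\le\zeta/2$, the embedding step lowers it by at least $3\eta\zeta^2/8=3\delta$. The net decrease is at least $2\delta\ge s\zeta/4$.

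In both cases, Lemma A.4 and (7) give $Z^{i+1}\in\mathcal Z$. At $i=T$ we obtain $H<-\rho$, which contradicts (7).

**Case (a).** Choose

$$K=\Big\lceil\frac1s\log\frac{2\Gamma}\delta\Big\rceil,\qquad T=\Big\lfloor\frac\rho\delta\Big\rfloor+1,\qquad p_0=\Big\lceil\Big(\frac{6\rho BT}{\eta^2\epsilon}\Big)^2\Big\rceil.$$

Let $\Phi(Z)=\min_\theta H(Z,\theta)$. By Proposition 3.2, $\Phi(Z)$ depends only on $ZZ^\top$. The same is true of membership in $\mathcal Z$.

Consider a round with $Z=Z^i\in\mathcal Z$, and write $\theta=\theta^{i+1}$. The gap starts at no more than $\Gamma$, so Lemma A.3 gives $\mathrm{gap}(Z,\theta)\le\delta$. Let

$$Y=Z-\eta(\nabla_ZF_\gamma(Z,\theta)+e),$$

where $e$ is the gradient error. Then $\|Y-Z\|\le2\eta\Gamma$ and $\|Y\|\le2\rho$. The noisy update satisfies

$$Z^{i+1}Z^{i+1\,\top}=YY^\top+2\eta\tau I+M_i,$$

where, with $\Xi=\Xi^i$,

$$M_i=\sqrt{\frac{2\eta\tau}p}\,(Y\Xi^\top+\Xi Y^\top)+2\eta\tau\Big(\frac{\Xi\Xi^\top}p-I\Big).$$

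Conditionally on the past, $\mathbb E\|Y\Xi^\top\|^2=N\|Y\|^2$ and $\mathbb E\|\Xi\Xi^\top/p-I\|^2=N(N+1)/p$. As $2\eta\tau\le1$, we get $\mathbb E\|M_i\|\le6\rho B/\sqrt p$. By Markov's inequality and a union bound, with probability at least $1-\epsilon$, every round with $Z^i\in\mathcal Z$ has $\|M_i\|\le\eta^2$. We work on this event.

Compare the noisy update with the volume update $\tilde Z=Y+J$, where $J=\eta\tau(ZZ^\top)^{-1}Z$. We have $JZ^\top=\eta\tau I$ and $\|J\|_2\le2\eta\Gamma$. Hence

$$\tilde Z\tilde Z^\top-YY^\top-2\eta\tau I=(Y-Z)J^\top+J(Y-Z)^\top+JJ^\top$$

has spectral norm at most $12\eta^2\Gamma^2$. The Gram matrices of $\tilde Z$ and $Z^{i+1}$ thus differ by at most $13\eta^2\Gamma^2\le\sigma^2$ in spectral norm.

Lemma A.4 gives $\sigma_N(\tilde Z)\ge\sigma$ and $\|\tilde Z\|\le2\rho$. Lemma A.1 therefore provides $Z'$ with the same Gram matrix as $Z^{i+1}$ and

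$$\|Z'-\tilde Z\|\le\frac{26\rho\eta^2\Gamma^2}{\sigma^2}\le\frac{\eta\zeta}4.$$

So $Z'=Z-\eta(\nabla_ZH(Z,\theta)+E)$ with $\|E\|\le\nu+\zeta/4\le\zeta/2$.

If the round is bad, then $\|\nabla_ZH(Z,\theta)\|>\zeta$ by Lemma A.2, since $\mathrm{gap}(Z,\theta)\le\delta\le\zeta$. Lemma A.4 now gives $\sigma_N(Z^{i+1})=\sigma_N(Z')\ge\sigma$ and

$$\Phi(Z^{i+1})=\Phi(Z')\le H(Z',\theta)\le H(Z,\theta)-3\delta\le\Phi(Z^i)-2\delta.$$

If all rounds were bad, induction and (7) would give $Z^T\in\mathcal Z$ and $\Phi(Z^T)\le H_0-2T\delta<-\rho$. This contradicts (7). □

## B. Proof of Theorem 4.1

Split the product $W_{w_1}\cdots W_{w_D}$ into four consecutive *quarters* of length $D/4$. Put $\beta=2^{-D/16}$. Call $\theta\in\Theta_p$ *blind* to $w$ if every quarter has spectral norm at most $\beta$.

**Lemma B.1.** *A fixed $\theta\in\Theta_p$ is blind to a uniform $w$ with probability at least $1-4p\,2^{-D/8}$.*

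*Proof.* For a word $u$, write $W_u$ for the corresponding product. By (6) and induction on $k$,

$$\sum_{u\in\{1,2\}^k}W_u^\top W_u\preceq I.$$

Taking traces gives $\mathbb E\|W_u\|^2\le p\,2^{-k}$ for uniform $u$. Apply Markov's inequality with $k=D/4$ to each quarter. □

**Lemma B.2.** *If $\theta\in\Theta_p$ and every quarter has spectral norm at most $b\le1$, then $|g_w(\theta)|\le b^4$. Moreover, for $j=0,1,2$, the $j$-th derivative of $\mathcal L_w-\frac14$ at $\theta$ has norm at most $2(3D)^jb^{4-j}$.*

*Proof.* The first claim is immediate from (5). Next, $\mathcal L_w-\frac14=g_w^2-g_w$. Each of these two terms is a product of at most $2D+4\le3D$ factors of spectral norm at most one. Its $j$-th derivative along unit directions is a sum of at most $(3D)^j$ products. In each product, $j$ factors are replaced by blocks of the directions, which also have spectral norm at most one. At least $4-j$ quarters remain intact. □

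In particular, if $b\le2\beta$, then $\mathcal L_w\ge\frac14-|g_w|\ge\frac14-16\cdot2^{-D/4}\ge\frac15$.

*Proof of Theorem 4.1.* **Oracle (a).** The oracle answers $(\frac14,0,0)$ at points blind to $w$, and answers exactly elsewhere. By Lemma B.2, its errors are at most $18D^2\beta^2$.

Consider a reference run of the algorithm in which every answer is $(\frac14,0,0)$. Its queries and output are independent of $w$. By Lemma B.1, all $T+1$ of these points are blind to $w$, except with probability $4p(T+1)2^{-D/8}$. When they are, the real run with the same random bits coincides with the reference run, and its output has loss at least $\frac15$.

**Oracle (b).** Let the reference answers be $(\frac14,0)$ plus the Gaussian noise. At a blind query, the means of the real and reference answers differ by at most $2\beta^4+6D\beta^3\le8D\beta^3$. Gaussians with covariance $\beta^2I$ and such means have total variation distance at most $4D\beta^2$.

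Couple the answers optimally for as long as the runs agree. This adds at most $4DT\,2^{-D/8}$ to the previous probability bound.

**Exact gradient descent.** By Lemma B.1, the initial point is blind with the stated probability. At any feasible point within distance $4\beta/D$ of it, telescoping shows that each quarter has spectral norm at most $2\beta$. There the loss is at least $\frac15$, and the gradient has norm at most $48D\beta^3$.

Projection is nonexpansive. The iterates therefore remain in this neighborhood while the step sizes sum to at most

$$\frac{4\beta/D}{48D\beta^3}=\frac{2^{D/8}}{12D^2}.\qquad\square$$

*Proof of Remark 4.3.* The new vertex adds $\frac12(UV-2)^2\ge\frac12$ to the loss. The optimum is $\frac12$. To attain it, use the shift weights of Section 3.5 at width $D$, with indices modulo $D$, scale $2^{-1/D}\le\alpha$ in place of $\alpha$, and $U^\top=V=e_0$. Blind points thus have excess loss at least $\frac15$.

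Let $a=\max\{\|U\|,\|V\|\}$. The gradient of the new term has norm at least $a$. At a blind point, $\|\nabla\mathcal L_w\|\le6D\beta^3a$, because each product in Lemma B.2 with $j=1$ retains a factor $U$ or $V$. Answering with the value and gradient of $\frac14+\frac12(UV-2)^2$ at blind points therefore has relative error $O(D\beta^3)$. These answers do not depend on $w$, so the argument for oracle (a) applies. □

## C. Proof of Proposition 4.4

Let $\mathcal K$ be the compact convex set of $n\times n$ matrices $ZZ^\top$ with $Z$ entrywise nonnegative and $\|Z\|\le1$. These are the completely positive matrices of trace at most one. *Weak membership* with precision $\beta$ asks us to accept points whose $\beta$-neighborhood lies in $\mathcal K$, and to reject points at distance more than $\beta$ from $\mathcal K$.

Dickinson & Gijben (2014) proved hardness of weak membership for the completely positive cone. We need it at inverse-polynomial precision, so we first derive that version.

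**Hardness of weak membership.** We use a theorem of Y.-K. Liu, as stated by Gharibian (2010, Theorem 5). Suppose that a compact convex set in $\mathbb R^q$ lies in the ball of radius $r_1$ about the origin and contains a known ball of radius $r_0$. Then weak linear optimization over it with error $\epsilon'\in(0,1)$ reduces to weak membership with precision

$$\frac{r_0^3\epsilon'^3}{2^{13}3^3q^5r_1^4(r_1+r_0)},$$

in time polynomial in the encoding size, $r_1$ and $1/\epsilon'$.

The set $\mathcal K$ lies in the unit ball. It contains the ball of radius $1/(8n^2)$ about $(2nI+\mathbf 1\mathbf 1^\top)/(4n^2)$ in the symmetric matrices. Indeed, those matrices have trace at most one and are nonnegative and diagonally dominant. They are thus nonnegative combinations of the matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top$.

Now take a graph with adjacency matrix $M$ and independence number $a$. The theorem of Motzkin & Straus (1965) gives $x^\top(I+M)x\ge(\mathbf 1^\top x)^2/a$ for all $x\ge0$. For an integer $k\le n$, consider the maximum of

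$$\langle\mathbf 1\mathbf 1^\top-k(I+M),\,\Sigma\rangle\qquad\text{over }\Sigma\in\mathcal K.$$

It is zero if $a\le k$. It is at least one if $a>k$, as witnessed by $\mathbf 1_S\mathbf 1_S^\top/|S|$ for a maximum independent set $S$. An inverse-polynomial gap remains after normalizing the objective and moving this witness slightly towards the center of the inner ball. Weak membership in $\mathcal K$ is therefore NP-hard for some $\beta=1/\mathrm{poly}(n)$.

**Reduction to training.** Given $X$ with $\|X\|\le1$, take no edges, $P=I$ and $\ell(Y)=\|Y-X\|^2$. The network must fit $\mathrm{ReLU}(XU)V$ to $X$.

Suppose that $XX^\top=ZZ^\top$ with $Z\ge0$. As in Proposition 3.2, there is $Q$ with $\|Q\|_2\le1$, $XQ=Z$ and $ZQ^\top=X$. Taking $U=Q$ and $V=Q^\top$ gives $\mathrm{OPT}=0$.

Conversely, suppose that $\|ZV-X\|\le b\le1$, where $Y=XU$ and $Z=\mathrm{ReLU}(Y)$. Then $\|X\|-b\le\|Z\|\le\|X\|$, so

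$$\operatorname{tr}(XX^\top-YY^\top)+\|Y-Z\|^2=\|X\|^2-\|Z\|^2\le2b.$$

Since $XX^\top-YY^\top\succeq0$, it follows that

$$\|XX^\top-ZZ^\top\|\le2b+2\sqrt{2b}\le5\sqrt b,\qquad ZZ^\top\in\mathcal K.$$

To decide weak membership of $\Sigma$, reject if it is not positive semidefinite or has trace above one. Otherwise, compute a rational $X$ with $\|X\|\le1$ and $\|XX^\top-\Sigma\|\le\beta/2$. In the accepting case, $\mathrm{OPT}=0$. In the rejecting case, $\mathrm{OPT}\ge(\beta/10)^4$. Computing $\mathrm{OPT}$ to inverse-polynomial accuracy distinguishes the two. □
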